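# Full-Rank Filters of Bounded Length for Covariance Matrices with Power-Law Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein, Chen, and Anitescu found difference filters $L$ that turn an ill-conditioned covariance matrix $K$ into a matrix $LKL^T$ with bounded condition number. Their filters have full rank on the line. In higher dimensions they require a grid and discard part of the data. We prove that a full-rank filter with bounded condition number and boundedly many nonzeros in every row exists for every finite set of locations in any dimension, provided the spectral density is integrable and comparable to $(1+\sum_p|\omega_p|^{\alpha_p})^{-1}$. Under additional derivative bounds, which all Matérn densities satisfy, $\varepsilon^{-C}$ nonzeros per row give $\|LKL^T-I\|\le\varepsilon$. The bounds do not depend on the number or placement of the observations. These are existence results, and a row may combine distant observations. The latter feature cannot be avoided in general. On a grid in two or more dimensions, with density comparable to $(1+\|\omega\|)^{-\alpha}$, a well-conditioned filter with stencils of bounded diameter must discard a fixed fraction of the data unless $\alpha$ is a multiple of four. When it is, such stencils cannot complete the iterated Laplacian to a well-conditioned filter of full rank.

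## 1. Introduction

Likelihood inference and prediction for a spatial process lead to linear systems whose matrix is the covariance of the observations. This matrix is dense, and it becomes nearly singular as the observations become closely spaced.

Let $Z$ be a stationary real random field on $\mathbb R^d$ with spectral density $f$. It is observed on a set $X$ of $n$ distinct locations, possibly with uncorrelated errors of variances $\sigma_x^2\ge0$. Writing $\hat b(\omega)=\sum_xb(x)e^{i\omega^Tx}$, the covariance matrix $K$ satisfies

$$b^TKb=\int f(\omega)|\hat b(\omega)|^2\,d\omega+\sum_x\sigma_x^2b(x)^2.\tag{1.1}$$

A *filter* is a real matrix $L$ with $n$ columns. Its *length* is the largest number of nonzeros in a row. The filtered data have covariance $LKL^T$.

Stein, Chen, and Anitescu [13] considered densities that decay like $\omega^{-2}$ or $\omega^{-4}$. For observations in a bounded interval, they showed that $n\times n$ filters of length two or three give a bounded condition number, whatever the spacing. For $d\ge2$ they treated a regular grid and $f\asymp(1+\|\omega\|)^{-4\tau}$, using the $\tau$th power of the discrete Laplacian, which has fewer than $n$ rows. They left open irregular locations in higher dimensions, other exponents, and full rank.

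Full rank matters statistically, because a fixed nonsingular filter preserves the Fisher information. If the filtered covariance has condition number $\kappa$, then approximating the trace in the Gaussian score equations with $N$ random sign vectors inflates their covariance by a factor of at most $1+(\kappa+1)^2/(4N\kappa)$ [14, Theorem 2.1]. Thus $N$ need not grow with $n$.

Section 2 settles the three questions together, for filters of bounded length and densities comparable to a power law. Section 3 shows that the answers are different if the stencils must also have bounded diameter.

Chen [2] extended the Laplacian filter to scattered locations by means of a mesh. Triangular filters go back to Vecchia [15]. Schäfer, Katzfuss, and Owhadi [10] proved that they reach accuracy $\varepsilon$ with $O(n\log^d(n/\varepsilon))$ nonzeros, for Green's functions of elliptic operators and homogeneously spread locations. On grids, interpolating wavelets give bounded condition numbers [6].

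Arbitrary locations have been studied in extension theory. Fefferman, Israel, and Luli [5] asked whether a Sobolev trace norm on $n$ points can be computed from $O(n)$ functionals that each use boundedly many values. For $\dot W^{2,p}(\mathbb R^2)$ this was proved by Shvartsman [11] when $p>2$ and by Yang, Yuan, and Zhao [16] when $1<p<2$. Such a formula corresponds to a filter with more rows than columns.

Our proof first constructs redundant filters of this kind. It uses the B-spline tree that appears in [16] and Fefferman's ordering of sets of multi-indices [4]. The main difficulty is to get exactly $n$ rows. One can eliminate a fixed fraction of the locations at a time, as Lee, Peng, and Spielman [8] do for graph Laplacians, but then the errors of about $\log n$ stages add up. We instead apply each stage to a different copy of the field, simulated from white noise that the filter has already extracted. This device adapts the finite-dimensional form of Pełczyński's decomposition method [1, 7].

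Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. We write $|T|$ for the matrix of absolute values of the entries of $T$, and $\|T\|_+=\||T|\|$. The norm $\|\cdot\|_+$ is submultiplicative.

## 2. Filters for arbitrary locations

Suppose that

$$f(\omega)\asymp\Big(1+\sum_{p=1}^d|\omega_p|^{\alpha_p}\Big)^{-1},\qquad \alpha_p>0,\quad\sum_p\frac1{\alpha_p}<1.\tag{2.1}$$

The last inequality says that $f$ is integrable.

**Theorem 2.1.** *Suppose $f$ satisfies (2.1). There are constants $m$ and $C$, depending only on $f$, such that for every finite $X\subset\mathbb R^d$ and all error variances there is an $n\times n$ filter $L$ of length at most $m$ for which $LKL^T$ has condition number at most $C$. Both $m$ and $L$ depend on $f$ only through $\alpha_1,\dots,\alpha_d$.*

With some smoothness, the filtered data can be made almost white. Put

$$\alpha=\min_p\alpha_p,\qquad a_p=\alpha/\alpha_p,\qquad\rho(\omega)=1+\sum_p|\omega_p|^{1/a_p},$$

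so that $f\asymp\rho^{-\alpha}$. For a multi-index $\beta$ let $\deg\beta=\sum_pa_p\beta_p$. Assume that $f\in C^{d+1}$ and

$$|\partial^\beta f(\omega)|\le C\rho(\omega)^{-\alpha-\deg\beta},\qquad|\beta|\le d+1.\tag{2.2}$$

**Theorem 2.2.** *Suppose $f$ satisfies (2.1) and (2.2). There is a constant $C$, depending only on $f$, such that for every finite $X\subset\mathbb R^d$, all error variances, and every $\varepsilon\in(0,\frac12]$ there is an $n\times n$ filter $L$ of length at most $\varepsilon^{-C}$ with*

$$\|LKL^T-I\|\le\varepsilon .$$

The Matérn density $(1+\|\omega\|^2)^{-\nu-d/2}$ satisfies both conditions for every $\nu>0$. Range and geometric anisotropy can be absorbed into $X$, so for Matérn models $C$ depends only on $d$ and $\nu$. Also covered are the integrable space–time densities $\{(1+\|\omega'\|^2)^i+(1+\omega_d^2)^j\}^{-\nu}$ of [12], with positive integers $i$ and $j$.

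The proofs occupy the rest of this section. We assume (2.1) and (2.2) through §2.5. The positive constants $c$ and $C$ depend only on $f$ and may change from line to line.

### 2.1. Multiscale seminorms

Let $q=\sum_pa_p$ and $r=\alpha+1$, and fix an integer $R>d$ with $R\min_pa_p\ge r$. Put $D_j=\operatorname{diag}(2^{\lfloor ja_p\rfloor})$. For $j\ge0$ and $l\in\mathbb Z^d$, let $\mathcal F_{j,l}$ consist of the $C^R$ functions $F$ that are supported in $\{x:\|D_jx-l\|_\infty\le1\}$ and satisfy $|\partial^\beta F|\le2^{j\deg\beta}$ for $|\beta|\le R$. For $b\in\mathbb R^X$ define

$$h_{j,l}(b)=2^{-j(\alpha-q)/2}\sup_{F\in\mathcal F_{j,l}}\Big|\sum_xb(x)F(x)\Big|,$$

$$h_x(b)=\sigma_x|b(x)|,\qquad h_*(b)=(\lambda_{\min}(K)/n)^{1/2}\|b\|_1 .$$

Fix a smooth even function $\chi$ with values in $[0,1]$, equal to 1 on $[-1,1]^d$ and supported in $[-2,2]^d$. Choose $j_0$ so large that

$$\int f(\omega)\big(1-\chi(D_{j_0}^{-1}\omega)\big)\,d\omega\le\lambda_{\min}(K)/n .$$

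Let $h(b)$ be the vector whose entries are $h_*(b)$, the $h_x(b)$, and the finitely many nontrivial $h_{j,l}(b)$ with $j\le j_0$.

**Lemma 2.3.** *There is a matrix $\Gamma$ with nonnegative entries and $\|\Gamma\|\le C$ such that $|b^TKb'|\le h(b)^T\Gamma h(b')$ for all $b,b'$.*

*Proof.* Let $f_0=f\chi$ and $f_j(\omega)=f(\omega)\{\chi(D_j^{-1}\omega)-\chi(D_{j-1}^{-1}\omega)\}$ for $j\ge1$. On the support of $f_j$ we have $\rho\asymp2^j$. By (2.2), the function $2^{j\alpha}f_j(D_j\,\cdot)$ is supported in $[-2,2]^d$ and has uniformly bounded derivatives through order $d+1$. The Fourier transform of $f_j$ therefore has the form $2^{-j(\alpha-q)}k_j(D_jx)$, where

$$|\partial^\beta k_j(x)|\le C(1+\|x\|)^{-d-1},\qquad|\beta|\le2R.$$

Take a smooth $\psi$ supported in $[-1,1]^d$ whose integer translates sum to 1. Apply the definition of $h$ in each variable to $\psi(D_jx-l)\,\psi(D_jy-l')\,k_j(D_j(x-y))$. This bounds the contribution of $f_j$ to $b^TKb'$ by

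$$C\sum_{l,l'}(1+\|l-l'\|)^{-d-1}h_{j,l}(b)h_{j,l'}(b').$$

The density $f-\sum_{j\le j_0}f_j$ contributes at most $h_*(b)h_*(b')$, and the errors contribute at most $\sum_xh_x(b)h_x(b')$. The resulting matrix $\Gamma$ has bounded row and column sums. ∎

### 2.2. Splitting a function on a tree

Consider a finite rooted forest. Each vertex $v$ has a level $j(v)$, one more than that of its parent, and each leaf $\ell$ carries a point $x_\ell\in\mathbb R^d$. Assume that any two points carried by leaves below $v$ satisfy $\|D_{j(v)}(x-x')\|_\infty\le R+2$. Fix one of these points and call it $z_v$.

Let $\mathcal M=\{\beta:\deg\beta<r\}$. For a scalar or vector-valued function $b$ on the leaves and a point $z$ below $v$, define the moments

$$\langle b,\beta\rangle_{v,z}=2^{j(v)\deg\beta}\sum_{\ell\text{ below }v}b(\ell)(x_\ell-z)^\beta,\qquad[b]_v=\max_{\beta\in\mathcal M}\|\langle b,\beta\rangle_{v,z_v}\|.$$

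By the binomial formula, replacing $z_v$ with $z$ changes this maximum by at most a constant factor. At a leaf, $[b]_\ell=\|b(\ell)\|$.

**Lemma 2.4.** *There are constants $m_0$ and $C$ with the following property. For every function $\mu$ from the leaves to a Euclidean space and every $\eta>0$, there is a finite decomposition $\mu=\sum_sb_se_s$. Here $b_s$ is a scalar function with at most $m_0$ nonzero values, $e_s$ is a vector with $\|e_s\|\le1$, and*

$$\sum_s[b_s]_v\le C([\mu]_v+\eta)\quad\text{for every }v.$$

*Proof.* Order $\mathcal M$ by nondecreasing degree, and let $d_*=|\mathcal M|$. The *grade* $g(A)$ of a nonempty $A\subset\mathcal M$ is the integer whose binary digits are the indicator of $A$, the first element of $\mathcal M$ being the most significant. Thus $1\le g(A)<g_*:=2^{d_*}$. If $\gamma\notin A$, then

$$A\circ\gamma:=\{\beta\in A:\beta<\gamma\}\cup\{\gamma\}$$

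has larger grade than $A$.

*Chains and terms.* A *chain at $v$* consists of a point $z$ below $v$, a nonempty set $A$, a mass $t>0$, and scalar functions $b_\beta$, $\beta\in A$, supported below $v$. With moments taken at $(v,z)$, we require:

1. $|\langle b_\beta,\beta\rangle|=t$, and $|\langle b_\beta,\gamma\rangle|\le t$ for all $\gamma\in\mathcal M$;
2. $\langle b_\beta,\gamma\rangle=0$ if $\gamma\in A$ and $\gamma<\beta$;
3. $b_\beta$ has at most $(d_*+1)^{g(\{\gamma\in A:\gamma\le\beta\})}$ nonzero values.

The last function is the *head*. Initial segments and positive multiples of chains are chains.

A *term* is a chain together with a vector $e$, $\|e\|\le1$. Its grade is $g(A)$, and its value is the head times $e$. We also allow *finished terms* $be$, of grade $g_*$, in which $b$ has at most $m_0:=(d_*+1)^{g_*}$ nonzero values.

Chains will be used in two ways. First, the matrix $(\langle b_\beta,\gamma\rangle/t)_{\beta,\gamma\in A}$ is triangular, with diagonal entries $\pm1$ and all entries in $[-1,1]$. So for any scalar or vector-valued $b$ there are coefficients $c_\beta(b)$, linear in $b$, such that

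$$\Big\langle b-\sum_{\beta\in A}b_\beta c_\beta(b),\gamma\Big\rangle=0\quad(\gamma\in A),\qquad\|c_\beta(b)\|\le C[b]_v/t.\tag{2.3}$$

Second, let $b$ be a scalar function supported below $v$, with at most $(d_*+1)^{g(A)+1}$ nonzero values and with $\langle b,\gamma\rangle=0$ for $\gamma\in A$. Put $t'=\max_\gamma|\langle b,\gamma\rangle|$. If $t'=0$, we declare $be$ finished. Otherwise the maximum is attained at some $\gamma\notin A$. The functions $(t'/t)b_\beta$ with $\beta<\gamma$, followed by $b$, then form a chain with set $A\circ\gamma$. In both cases $be$ is the value of a term of grade greater than $g(A)$. We call this *extending* the chain by $b$.

*The procedure.* Start with one term at each leaf where $\mu\ne0$, with $A=\{0\}$, head $\|\mu(\ell)\|1_\ell$, and $e=\mu(\ell)/\|\mu(\ell)\|$. Treat the vertices children first. At each vertex, move up the unfinished terms of its children and then merge, as described below. Both operations preserve the sum of the values.

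To follow their effect, fix any seminorm on scalar functions. The *size* of a term is the largest seminorm of its functions. The operations do not depend on the seminorm.

*Moving up.* Let $\beta^*=\max A$. Keep $z$, replace each $b_\beta$ by $2^{\deg\beta-\deg\beta^*}b_\beta$, and replace $t$ by $2^{-\deg\beta^*}t$. The head is unchanged and the size does not increase. At the parent, conditions 2 and 3 and the equality in condition 1 still hold, and

$$|\langle b_\beta,\gamma\rangle|\le2^{\deg\beta-\deg\gamma}t\le2^rt .$$

If condition 1 holds, the move is complete.

Otherwise let $\beta$ be the first index for which it fails, and let $\gamma$ maximize $t'=|\langle b_\beta,\gamma\rangle|$. Then $\gamma<\beta$, $\gamma\notin A$, and $t<t'\le2^rt$. The functions $(t'/t)b_{\beta'}$ with $\beta'<\gamma$, followed by $b_\beta$, form a chain $\mathcal C$ with set $A\circ\gamma$.

The number $\lambda=\langle b_{\beta^*},\gamma\rangle/\langle b_\beta,\gamma\rangle$ satisfies $|\lambda|\le2^r$, and the moments of $b_{\beta^*}-\lambda b_\beta$ vanish on $A\circ\gamma$. Replace the term by two terms:

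- the chain $2^r\mathcal C$, with vector $2^{-r}\lambda e$;
- the extension of $\mathcal C$ by $b_{\beta^*}-\lambda b_\beta$, with vector $e$.

Both have higher grade, and their total size is at most $C$ times the original size.

*Merging at $v$.* Let $M_g$ be the total mass of the terms at $v$ of grade $g<g_*$, and put $M_{g_*}=[\mu]_v+\eta$. Constants $1=\Lambda_1<\dots<\Lambda_{g_*}$ are chosen below. Let $g$ maximize $\Lambda_gM_g$. If $g=g_*$, stop.

Otherwise let $i$ range over the terms of grade at most $g$. They have heads $b^i$, vectors $e_i$, masses $t_i$, and sizes $s_i$. Put $\Sigma=\sum_is_i$ and $\nu=\sum_ib^ie_i$. All finished terms created so far have vanishing moments at $v$. The choice of $g$ therefore gives

$$\sum_it_i\le C\Lambda_gM_g,\qquad[\nu]_v\le C\sum_{g'>g}M_{g'}\le C\frac{\Lambda_g}{\Lambda_{g+1}}M_g.\tag{2.4}$$

Let $k$ range over the terms of grade exactly $g$, and put $p_k=t_k/M_g$. Denote the functions of chain $k$ by $b^k_\beta$ and its coefficients in (2.3) by $c^k_\beta$. Since $\sum_kp_k=1$,

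$$\nu=\sum_{i,k}p_k\Big(b^i-\sum_\beta b^k_\beta c^k_\beta(b^i)\Big)e_i+\sum_{k,\beta}b^k_\beta\,p_kc^k_\beta(\nu).$$

Replace the terms $i$ by the summands on the right, as follows.

Each summand of the first sum becomes a term of grade greater than $g$ by extending chain $k$. Its size is at most $p_ks_i+C(t_i/M_g)s_k$. By (2.4), these sizes total at most $C\Lambda_g\Sigma$.

In the second sum, (2.3) and (2.4) give $\|p_kc^k_\beta(\nu)\|\le\zeta:=C\Lambda_g/\Lambda_{g+1}$. Each summand is thus the value of a term whose chain is $\zeta$ times an initial segment of chain $k$. These sizes total at most $C(\Lambda_g/\Lambda_{g+1})\Sigma$.

Repeat the merging step until it stops.

*Accounting.* Let $C_0\ge1$ bound the constants in the three estimates of total size. It does not depend on the $\Lambda_g$. Define

$$U_1=1,\qquad U_{g+1}=\frac{U_g}{4C_0\Lambda_g},\qquad\Lambda_{g+1}=\frac{4C_0\Lambda_g}{U_g}.$$

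The *potential* is the sum, over all terms, of $U_{\text{grade}}$ times size. Moving up does not increase it. A merge removes at least $U_g\Sigma$ and adds at most

$$U_{g+1}C_0\Lambda_g\Sigma+C_0(\Lambda_g/\Lambda_{g+1})\Sigma=U_g\Sigma/2 .$$

So the potential never increases, for any seminorm.

Now take the seminorm $[\cdot]_v$. The size of a term at $v$ is then comparable to its mass. In each merge at $v$ we have $M_g\ge M_{g_*}\ge\eta$, so the potential drops by at least $c\eta$. Hence merging stops.

When it stops, the total mass at $v$ is at most $C([\mu]_v+\eta)$, and all other terms have size zero. The potential for $[\cdot]_v$ is therefore at most $C([\mu]_v+\eta)$ from then on. After the roots have been treated, the values of all the terms give the required decomposition. ∎

### 2.3. Redundant filters

**Lemma 2.5.** *Let $\mu$ be a matrix with rows $\mu(x)$, $x\in X$, that vanish outside $S\subset X$. Then $\mu$ is a finite sum $\sum_sb_se_s^T$, where $\|e_s\|\le1$, each $b_s$ is supported on at most $m_0$ points of $S$, and*

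$$\Big\|\sum_sh(b_s)\Big\|\le C_1(\operatorname{tr}\mu^TK\mu)^{1/2}$$

*for a constant $C_1$.*

*Proof.* We may assume $\mu\ne0$. Let $\varphi$ be the tensor product cardinal B-spline of order $R+2$. It is nonnegative, of class $C^R$, and supported in $[0,R+2]^d$. The functions $\varphi_{j,l}(x)=\varphi(D_jx-l)$ sum to 1 over $l$. The binomial refinement relation gives

$$\varphi_{j,l}=\sum_{l'}c^j_{ll'}\varphi_{j+1,l'},\qquad c^j_{ll'}\ge0,\qquad\sum_lc^j_{ll'}=1.\tag{2.5}$$

Fix a large $j_1\ge j_0$ and build a forest. Its vertices of level $j\le j_1$ are the sequences $v=(l_0,\dots,l_j)$ for which $w_v:=\prod_{i<j}c^i_{l_il_{i+1}}>0$ and $\varphi_v:=\varphi_{j,l_j}$ is not identically zero on $S$. The parent is obtained by deleting the last entry. To each $v$ of level $j_1$ attach one leaf for each $x\in S$ with $\varphi_v(x)>0$. This leaf carries $x$ and receives the value $\tilde\mu=w_v\varphi_v(x)\mu(x)$.

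By (2.5), for any nonleaf $v$ the values at the leaves below $v$ that carry $x$ sum to $w_v\varphi_v(x)\mu(x)$. Also, the weights $w_v$ of the level $i$ vertices ending in $l$ sum to at most 1. The sum of $[\tilde\mu]_v$ over these vertices is therefore at most $CM_{i,l}$, where

$$M_{i,l}^2=\sum_{\beta\in\mathcal M}\Big\|\sum_x\varphi(D_ix-l)(D_ix-l)^\beta\mu(x)\Big\|^2 .$$

The Fourier transform of $\varphi(x)x^\beta$ is $O((1+\|\xi\|)^{-R})$, and $R>d$. Periodizing, and then using Parseval's identity and the Cauchy–Schwarz inequality, we obtain

$$\sum_lM_{i,l}^2\le C2^{-iq}\int(1+\|D_i^{-1}\omega\|)^{-R}\|\hat\mu(\omega)\|^2d\omega .$$

Moreover $(1+\|D_i^{-1}\omega\|)^{-R}\le C\min\{1,(2^i/\rho(\omega))^r\}$, and $r>\alpha$. Hence

$$\sum_{i\ge0}2^{-i(\alpha-q)}\sum_lM_{i,l}^2\le C\int\rho^{-\alpha}\|\hat\mu\|^2\le C\operatorname{tr}\mu^TK\mu.\tag{2.6}$$

Apply Lemma 2.4 to write $\tilde\mu=\sum_s\tilde b_se_s^T$. Let $b_s(x)$ be the sum of $\tilde b_s$ over the leaves carrying $x$. Then $\mu=\sum_sb_se_s^T$.

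Let $F\in\mathcal F_{j,l}$ with $j\le j_0$, and put $P_v(x)=\sum_{\beta\in\mathcal M}\partial^\beta F(z_v)(x-z_v)^\beta/\beta!$. Define $P'_v=P_v$ if $j(v)=j$, and $P'_v=P_v-P_{\text{parent}(v)}$ if $j(v)>j$. Then $F(x_\ell)$ is the sum of the $P'_v(x_\ell)$ along the path from level $j$ to $\ell$.

In Taylor's formula of order $R$, every term omitted from $P_v$, including the remainder, has degree at least $r$. For $v$ of level $i\ge j$ this gives

$$|\partial^\beta P'_v(z_v)|\le C2^{-(i-j)r}2^{i\deg\beta},\qquad\beta\in\mathcal M .$$

Also $P'_v=0$ unless $\|D_jz_v-l\|\le C$. Summing over such $v$,

$$\Big|\sum_xb_s(x)F(x)\Big|\le C\sum_v2^{-(j(v)-j)r}[\tilde b_s]_v .$$

Take the supremum over $F$ and then sum over $s$. Lemma 2.4 yields

$$\sum_sh_{j,l}(b_s)\le C2^{-j(\alpha-q)/2}\sum_{i\ge j}2^{-(i-j)r}\sum_{\|D_jD_i^{-1}l'-l\|\le C}M_{i,l'}+o(1).$$

Here $o(1)$ accounts for the leaves and for $\eta$. It can be made arbitrarily small by taking $j_1$ large and then $\eta$ small.

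The inner sum has at most $C2^{(i-j)q}$ terms, and each $l'$ occurs for boundedly many $l$. Apart from the $o(1)$, the Euclidean norm over $l$ is thus at most

$$C\sum_{i\ge j}2^{-(i-j)(r-\alpha/2)}\Big(2^{-i(\alpha-q)}\sum_{l'}M_{i,l'}^2\Big)^{1/2}.$$

Young's convolution inequality and (2.6) give the required bound for the entries $h_{j,l}$. Finally, Lemma 2.4 at the leaves gives $\sum_s|b_s(x)|\le C\|\mu(x)\|+o(1)$, which handles $h_x$ and $h_*$. The finitely many $o(1)$ terms can be absorbed because $\mu\neq0$. ∎

Let $K_S$ be the principal submatrix of $K$ on $S$. Let $\Pi_S$ be the orthogonal projection onto the span of the columns of $K^{1/2}$ indexed by $S$.

We use the following theorem of Cohen, Nelson, and Woodruff [3]. If $\|A\|\le1$, $\|A\|_F^2\le k$ with $k\ge1$, and $0<\eta<1$, then some diagonal matrix $W$ with $O(k/\eta^2)$ nonzeros satisfies $\|A^TW^2A-A^TA\|\le\eta$.

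**Lemma 2.6.** *For every nonempty $S\subset X$ there is a filter $B$ of length at most $m_0$, with at most $C|S|$ rows $b_i^T$, all supported in $S$, such that*

$$K_S^{-1}\preceq(B^TB)_S\preceq CK_S^{-1},\qquad\sum_ih(b_i)h(b_i)^T\preceq CI.\tag{2.7}$$

The first pair of inequalities is equivalent to $\Pi_S\preceq K^{1/2}B^TBK^{1/2}\preceq C\Pi_S$.

*Proof.* The pairs $(\sum b_ib_i^T,\sum h(b_i)h(b_i)^T)$, taken over finite families in $\mathbb R^S$ with at most $m_0$ nonzeros per vector, form a convex cone. We claim that it meets the open convex set

$$\{(M,M'):M\succ K_S^{-1},\ M'\prec2C_1^2I\}.$$

If it does not, separation gives matrices $Y,\Omega\succeq0$, not both zero, such that

$$t:=\operatorname{tr}YK_S^{-1}\ge2C_1^2\operatorname{tr}\Omega,\qquad b^TYb\le h(b)^T\Omega h(b)$$

for every admissible $b$. Let $u$ be the vector of square roots of the diagonal entries of $\Omega$. Since $h(b)\ge0$, we have $\|Y^{1/2}b\|\le u^Th(b)$.

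Apply Lemma 2.5 to $\mu=K_S^{-1}Y^{1/2}$, for which $\operatorname{tr}\mu^TK_S\mu=t$. Then

$$t=\operatorname{tr}Y^{1/2}\mu=\sum_se_s^TY^{1/2}b_s\le u^T\sum_sh(b_s)\le C_1(t\operatorname{tr}\Omega)^{1/2}\le t/\sqrt2 .$$

So $t=0$, and $Y$ and $\Omega$ both vanish. This contradiction proves the claim.

We thus have a family that satisfies the first and last inequalities of (2.7). Let $H$ have rows $h(b_i)^T$. Lemma 2.3 gives $\|BKB^T\|\le\|H\Gamma H^T\|\le C$, which is the middle inequality.

It remains to reduce the number of rows. Lemma 2.5 with $\mu=b$ and the triangle inequality show that $\|h(b)\|^2\le C_1^2b^TKb$. Hence $A=[BK^{1/2},H]$ satisfies $\|A\|^2\le C$ and $\|A\|_F^2\le C|S|$. By the quoted theorem, we can keep and reweight $C|S|$ rows while changing $A^TA$ by at most $\frac12$ in norm. Multiplying these rows by $\sqrt2$ restores (2.7). ∎

### 2.4. Tame matrices

Call $T$ *tame* if for every $\eta\in(0,\frac12]$ there is a matrix $T_\eta$ with

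$$\|T-T_\eta\|\le\eta,\qquad\|T_\eta\|_+\le\eta^{-C}.$$

Tameness is preserved by a bounded number of sums, products, and transpositions. It is also preserved by permuting rows or columns and by padding with zeros. A block diagonal matrix whose blocks are tame with a common exponent is tame with that exponent, *however many blocks it has*.

**Lemma 2.7.** *If $G$ is symmetric and tame, with eigenvalues in $[c,C]$, then $G^{-1/2}$ is tame.*

*Proof.* After scaling, $cI\preceq G\preceq I$. Let $N_t$ be the tame approximation of $I-G$ with accuracy $c4^{-t}/20$, and put

$$N(z)=z\Big(N_0+\sum_{t\ge1}z^t(N_t-N_{t-1})\Big).$$

Then $N(1)=I-G$. For complex $|z|\le1+c/4$,

$$\|N(z)\|\le(1+c/4)(1-0.7c)\le1-c/4.$$

The binomial series for $(I-N(z))^{-1/2}$ thus defines a bounded analytic function $\sum_tG_tz^t$ on this disk. By Cauchy's estimate, $\|G_t\|\le C(1+c/4)^{-t}$.

The coefficient of $z^t$ in $N(z)$ has $\|\cdot\|_+$ norm at most $C_2^t$, for a constant $C_2$. The coefficients of the binomial series lie in $[0,1]$, and $t$ has at most $2^t$ compositions. Hence $\|G_t\|_+\le(2C_2)^t$. Truncating $G^{-1/2}=\sum_tG_t$ after $O(\log(1/\eta))$ terms proves the lemma. ∎

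We need the following consequence of Marcus, Spielman, and Srivastava [9, Theorem 1.4]. Let $\xi_i$ be finitely many independent, finitely supported random vectors with $\sum_i\mathrm E\,\xi_i\xi_i^T\preceq\zeta I$ and $\mathrm E\|\xi_i\|^2\le\zeta$. Then $\|\sum_i\xi_i\xi_i^T\|\le4\zeta$ for some outcome. The theorem assumes equality in the first hypothesis, which is arranged by adding deterministic vectors.

**Lemma 2.8.** *Let $T$ be tame, with $n$ rows and at most $Cn$ columns. For each $\eta\in(0,\frac12]$ there are an orthogonal matrix $U$ and a matrix $T'$, with at most $\eta^{-C}$ nonzeros in each row, such that $\|UT-T'\|\le2\eta$.*

*Proof.* Let $\lambda=1+\|T_\eta\|_+$, and put

$$\begin{pmatrix}u\\v\end{pmatrix}=\sum_{t\ge0}(2\lambda)^{-t}\begin{pmatrix}0&|T_\eta|\\|T_\eta|^T&0\end{pmatrix}^t\mathbf 1 .$$

Entrywise, $u,v\ge\mathbf1$, $|T_\eta|v\le2\lambda u$, and $|T_\eta|^Tu\le2\lambda v$. Also $\|u\|^2\le C_3n$, with $C_3\ge1$ independent of $\eta$.

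We first construct an orthogonal $U$ with

$$|U|u\le C\mathbf1,\qquad|U|^T\mathbf1\le Cu.\tag{2.8}$$

Call $i$ heavy if $u_i^2\ge4C_3$. For heavy $i$, define $s=s_i\ge1$ by $2^s\le u_i^2/(2C_3)<2^{s+1}$. Since $\sum2^{s_i}\le n/2$, we can assign to each heavy $i$ sets $I_0,\dots,I_{s-1}$ of nonheavy indices, with $|I_t|=2^t$ and all the sets disjoint.

For $t<s$ let $g_t=2^{-t/2}1_{I_t}$, and let $g_s$ be the $i$th coordinate vector. On this group of $2^s$ indices set

$$U=I-\sum_{t=0}^sg_tg_t^T+\sum_{t=1}^sg_{t-1}g_t^T+g_sg_0^T .$$

This permutes the $g_t$ cyclically and fixes their orthogonal complement. Outside the groups let $U$ be the identity.

The nonzero entries of a heavy column are $2^{s-1}$ copies of $2^{-(s-1)/2}$, and $u_i\asymp2^{s/2}$. After deleting the heavy columns, all absolute row and column sums are at most 4. These facts give (2.8).

The matrix $V=UT_\eta$ now satisfies $|V|v\le C\lambda\mathbf1$ and $|V|^T\mathbf1\le C\lambda v$. For a nonzero row $i$, put $r_i=(|V|v)_i$. Select column $k$ with probability $|V_{ik}|v_k/r_i$, and place the single entry $\operatorname{sgn}(V_{ik})r_i/v_k$ there. This is an unbiased estimator of the row.

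Average $m$ independent copies, independently for each row, and let $\xi_i$ be the error. Then

$$\mathrm E\,\xi_i\xi_i^T\preceq\frac{r_i}m\operatorname{diag}_k(|V_{ik}|/v_k).$$

Since $v\ge\mathbf1$, both hypotheses of the quoted theorem hold with $\zeta=C\lambda^2/m$. Taking $m=\lceil4C\lambda^2/\eta^2\rceil$ gives an outcome $T'$ with $\|V-T'\|\le\eta$. ∎

### 2.5. Proof of Theorem 2.2

*Thinning the locations.* Put $S_0=X$. Given a nonempty $S_j$, let $B_j$ be the filter of Lemma 2.6, with $N_j\le C|S_j|$ rows. Join two points of $S_j$ if both occur in some row. This graph has bounded average degree, so it has an independent set $F_j$ with $|F_j|\ge c|S_j|$. Put $S_{j+1}=S_j\setminus F_j$. Matrices attached to empty sets are empty.

The sizes $|S_j|$ decay geometrically. There is therefore a constant $J$ such that

$$\sum_{j>J}N_j\le n-|S_J|.\tag{2.9}$$

*Normalizing the redundant filters.* Write $\Phi_j=B_jK^{1/2}$ and $\Pi_j=\Pi_{S_j}$. By Lemmas 2.3 and 2.6,

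$$\|\Phi_i\Phi_j^T\|_+\le C\quad\text{for all }i,j.\tag{2.10}$$

The nonzero eigenvalues of $G_j=\Phi_j\Phi_j^T$ lie in $[1,C]$. The projection $P_j$ onto its range is tame, because $I-(I-G_j/C)^t$ converges to it geometrically. By Lemma 2.7,

$$\Psi_j=(G_j+I-P_j)^{-1/2}\Phi_j$$

is a tame matrix times $\Phi_j$. It satisfies

$$\Psi_j^T\Psi_j=\Pi_j,\qquad\Psi_j\Psi_j^T=P_j.\tag{2.11}$$

*One stage of elimination.* The columns of $B_j$ indexed by $F_j$ are nonzero and have disjoint supports. Let $\Delta_j$ be the diagonal matrix of their squared norms. Let $Q_j$ have these columns, normalized, as its rows. Then $\|Q_j\|_+=1$, and the $F_j$ columns of $Q_jB_j$ form $\Delta_j^{1/2}$.

Put $\tilde E_j=Q_j\Phi_j(I-\Psi_{j+1}^T\Psi_{j+1})$. For the data vector $y$, the matrix $\tilde E_j\tilde E_j^T$ is the covariance of the error in linearly predicting $Q_jB_jy$ from the data on $S_{j+1}$. Hence

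$$\tilde E_j\tilde E_j^T=\Delta_j^{1/2}\big((K_{S_j}^{-1})_{F_j}\big)^{-1}\Delta_j^{1/2}.$$

By (2.7), its eigenvalues lie in $[1,C]$, and by (2.10) it is tame. So $E_j=(\tilde E_j\tilde E_j^T)^{-1/2}\tilde E_j$ is a tame matrix times the stack of $\Phi_j$ and $\Phi_{j+1}$. Its $|F_j|$ rows are orthonormal and lie in the range of $\Pi_j-\Pi_{j+1}$, which has dimension $|F_j|$. Therefore

$$E_j^TE_j=\Pi_j-\Pi_{j+1}.\tag{2.12}$$

*Performing the stages on separate copies.* We define a linear map $O$ on $\mathbb R^n$. Its argument $z$ represents the exactly whitened data $K^{-1/2}y$.

First form $w=(E_0z,\dots,E_{J-1}z)$, which has $n-|S_J|$ entries. By (2.9), we can partition these entries into blocks $w_j$ of length $N_j$, for $j>J$, and a remainder $w_*$. Also put $w_J=\Psi_Jz$. For $j\ge J$ let $z_j=\Psi_j^Tw_j$. Thus $z_J=\Pi_Jz$ represents the actual field on $S_J$, while for $j>J$ the vector $z_j$ represents an uncorrelated copy of the field on $S_j$.

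Let $Oz$ consist of $w_*$ and, for every $j\ge J$, the two blocks

$$E_jz_j,\qquad(I-P_{j+1})w_{j+1}+\Psi_{j+1}z_j.\tag{2.13}$$

The blocks of the first kind have $|S_J|$ entries in all. Those of the second kind, together with $w_*$, have $n-|S_J|$ entries. So $O$ is square.

The two summands in a block of the second kind are orthogonal. By (2.11) and (2.12),

$$\|E_jz_j\|^2+\|\Psi_{j+1}z_j\|^2=\|\Pi_jz_j\|^2=\|P_jw_j\|^2 .$$

Consequently

$$\|Oz\|^2=\|w_*\|^2+\|P_Jw_J\|^2+\sum_{j>J}\|w_j\|^2=\|w\|^2+\|\Pi_Jz\|^2=\|z\|^2,$$

and $O$ is orthogonal.

The map from $(w_*,w_J,w_{J+1},\dots)$ to $Oz$ is a sum of four matrices that are block diagonal up to permutation and padding. Their blocks are $I$, $E_j\Psi_j^T$, $I-P_{j+1}$, and $\Psi_{j+1}\Psi_j^T$. By (2.10), these blocks are tame with a common exponent. Hence the map is tame, regardless of the number of stages.

The vector $(w,w_J)$ involves only $\Phi_0,\dots,\Phi_J$, and $J$ is a constant. Let $B$ be the stack of $B_0,\dots,B_J$. We have shown that

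$$O=TBK^{1/2}\quad\text{with }T\text{ tame}.$$

Here $B$ has length at most $m_0$ and at most $Cn$ rows, and $\|BK^{1/2}\|\le C$.

*Rounding.* Take $U$ and $T'$ from Lemma 2.8, and put $L=T'B$. This filter is $n\times n$, has length at most $m_0\eta^{-C}$, and satisfies $\|LK^{1/2}-UO\|\le C\eta$. Since $UO$ is orthogonal, choosing $\eta=c\varepsilon$ gives $\|LKL^T-I\|\le\varepsilon$. As $\varepsilon\le\frac12$, constant factors in the length can be absorbed into the exponent. ∎

### 2.6. Proof of Theorem 2.1

Let $f^\circ(\omega)=\sum_{j\ge0}2^{-j\alpha}\chi(D_j^{-1}\omega)$. The $j$th term vanishes when $2^j<c\rho(\omega)$ and equals $2^{-j\alpha}$ when $2^j>C\rho(\omega)$. Hence $f^\circ$ satisfies (2.1) and (2.2), with constants that depend only on the exponents.

Apply Theorem 2.2 to $f^\circ$, with $\varepsilon=\frac12$ and the given error variances. By (1.1), its covariance matrix $K^\circ$ satisfies $cK^\circ\preceq K\preceq CK^\circ$. The resulting filter therefore gives $LKL^T$ a condition number of at most $3C/c$. ∎

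## 3. Local filters on a grid

We now take the setting of [13, §3]. Let $d\ge2$, and suppose

$$f(\omega)\asymp(1+\|\omega\|)^{-\alpha},\qquad\alpha>d.\tag{3.1}$$

The field is observed without error at the $n=(N+1)^d$ points of the grid of spacing $\delta=T/N$ in a fixed box $[0,T]^d$. A filter has *width* $w$ if each row is supported in a cube of side $w\delta$. Different rows may have unrelated coefficients.

For $\alpha=4\tau$, the iterated Laplacian $L^{[\tau]}$ has bounded width, has $n-O(N^{d-1})$ rows, and gives a bounded condition number [13, Theorem 3.1]. No other exponent admits such a filter.

**Theorem 3.1.** *In this setting, suppose $\alpha$ is not a multiple of four. For all $w$ and $\kappa$ there is $c>0$ such that, for all large $N$, every filter $L$ of width $w$ for which $LKL^T$ has condition number at most $\kappa$ has at most $(1-c)n$ rows.*

For the remaining exponents, [13] raises the question of augmenting $L^{[\tau]}$ to full rank. Local rows cannot do this with bounded condition number.

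**Theorem 3.2.** *In this setting, let $\alpha=4\tau$ for a positive integer $\tau$. Let $L$ be a nonsingular filter of width $w$ whose rows include nonzero multiples of all rows of $L^{[\tau]}$. Then $LKL^T$ has condition number at least $c\sqrt N$, where $c>0$ depends only on $f$, $T$, and $w$.*

Put $s=\alpha/2$. In this section $\hat b(\theta)=\sum_jb(\delta j)e^{i\theta^Tj}$. Folding $f$ onto $[-\pi,\pi]^d$ gives, for $\delta\le1$,

$$b^TKb\asymp\delta^{\alpha-d}I_\delta(b),\qquad I_\delta(b)=\int_{[-\pi,\pi]^d}(\delta+\|\theta\|)^{-\alpha}|\hat b(\theta)|^2d\theta.\tag{3.2}$$

If $y$ is the vector of grid values of a function $F$ in the Sobolev space $H^s(\mathbb R^d)$, then (1.1) and the Cauchy–Schwarz inequality give

$$y^*K^{-1}y\le C\|F\|_{H^s}^2.\tag{3.3}$$

### 3.1. Proof of Theorem 3.1

The proof passes to a stationary limit and examines it at low frequencies, as is done in stochastic homogenization. Constants may depend on $f$, $T$, $w$, and $\kappa$.

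Suppose the theorem fails. Then along a sequence $N\to\infty$ there are filters of width $w$ with $n-o(n)$ rows which, after scaling, satisfy

$$c\|a\|^2\le I_\delta(L^Ta)\le C\|a\|^2.\tag{3.4}$$

Their entries are uniformly bounded. Apply (3.3) to $e^{i\theta^Tx/\delta}$ times a fixed smooth cutoff equal to 1 on the box. Since $L^TL\preceq C\delta^{\alpha-d}K^{-1}$, we get

$$\sum_{\text{rows }l}|\hat l(\theta)|^2\le Cn(\delta+\|\theta\|)^\alpha.\tag{3.5}$$

*A stationary limit.* Rescale the grid to unit spacing, and attach each row to a point of its support. By linear independence, at most $(2w+1)^d$ rows are attached to any point. A filter is thus described by a bounded number of slots at each $x\in\mathbb Z^d$. Each slot is marked as empty or contains a row $l_{x,k}$. These configurations form a compact metric space $\Omega$.

View the filter from a uniformly random grid point. A subsequence of the resulting laws converges weakly to a translation invariant law on $\Omega$. Under this law, the expected number of rows attached to the origin is 1.

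By (3.5), $\mathrm E\sum_k|\hat l_{0,k}(\theta)|^2\le C\|\theta\|^\alpha$ in the limit. So almost surely every $\hat l_{x,k}$ vanishes at 0 to order at least $\bar s=\lceil s\rceil$. We can therefore write

$$\hat l_{0,k}(\theta)=\sum_{|\beta|=\bar s}\hat t_{k,\beta}(\theta)\prod_p(e^{i\theta_p}-1)^{\beta_p},\tag{3.6}$$

where the $t_{k,\beta}$ are real sequences with bounded support that depend linearly on $l_{0,k}$.

We next check that (3.4) holds in the limit with $\delta=0$. Fix a finite window $W\subset\mathbb Z^d$ and a small $t>0$. By (3.5) and Markov's inequality, the following holds with probability at least $1-C|W|t^{d/2}$: the frequencies $\|\theta\|\le t$ contribute at most $t^{d/2}$ to the sum of $I_\delta(l)$ over the rows attached to $W$.

On that event, for large $N$ and all $a$ supported on these rows,

$$(c-t^{d/2})\|a\|^2\le\int_{[-\pi,\pi]^d\cap\{\|\theta\|>t\}}\|\theta\|^{-\alpha}|\widehat{L^Ta}(\theta)|^2d\theta\le2C\|a\|^2 .$$

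These inequalities define a closed subset of $\Omega$, so the probability bound passes to the limit. Letting $t\to0$ and then enlarging $W$ proves the assertion.

*Invertibility.* Put $\lambda(\theta)=(\sum_p|e^{i\theta_p}-1|^2)^{1/2}$. Let $U$ be the infinite matrix whose rows have Fourier transforms $\hat l_{x,k}\lambda^{-s}$. We have shown that $cI\preceq UU^*\preceq CI$ almost surely.

The matrix $V=(UU^*)^{-1/2}U$ has orthonormal rows. By translation invariance,

$$\mathrm E\,(V^*V)(0,0)=\mathrm E\sum_{x,k}V(x,k;0)^2=\mathrm E\sum_{k,x}V(0,k;x)^2=1 .$$

Thus the projection $V^*V$ is almost surely the identity. So $U$ is invertible, with uniform bounds. We may now replace the law by one of its ergodic components.

*Low frequencies.* The translations act on $H=L^2(\Omega)$ as unitary operators $e^{ix^TD}$, where $D$ has joint spectrum in the torus. Send a random sequence $y(\omega,x)$ to $y(\tau_{-x}\omega,x)$, where $\tau$ denotes translation, and take the Fourier transform in $x$. This unitary change of variables decomposes $U$ into the operators

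$$U(\theta)=\sum_{|\beta|=\bar s}S_\beta(\theta)R_\beta(D+\theta)$$

from $H$ to the space $H'$ of square integrable functions of the configuration and an occupied slot at the origin. By (3.6),

$$(S_\beta(\theta)g)_k=\sum_xt_{k,\beta}(x)e^{ix^T(D+\theta)}g,\qquad R_\beta(\theta)=\lambda(\theta)^{-s}\prod_p(e^{i\theta_p}-1)^{\beta_p}.$$

For almost every $\theta$, both $U(\theta)$ and $U(\theta)^*$ are bounded below by a fixed positive constant.

Given a unit vector $\xi$, let $\theta\to0$ through such values, with $\theta/\|\theta\|\to\xi$. The operators $S_\beta(\theta)$ converge in norm. Each $R_\beta$ is bounded and is continuous away from 0. By ergodicity, the spectral measure of $D$ on $\mathbf1^\perp$ has no atom at 0. Hence $U(\theta)$ and its adjoint converge strongly, and the limit $U_\xi$ is invertible.

On $\mathbf1^\perp$ the limit is $\sum_\beta S_\beta(0)R_\beta(D)$. This operator does not depend on $\xi$, and it commutes with complex conjugation.

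If $s$ is not an integer, then $R_\beta(\theta)\to0$. So $U_\xi\mathbf1=0$, a contradiction.

If $s$ is an integer, then $U_\xi\mathbf1=i^s\sum_\beta\xi^\beta S_\beta(0)\mathbf1$. The subspace $U_\xi(\mathbf1^\perp)$ is closed and has codimension one. It is therefore the orthogonal complement of a real vector $\phi\in H'$ that is independent of $\xi$. Invertibility implies that the real homogeneous polynomial

$$\xi\mapsto\sum_{|\beta|=s}\xi^\beta\langle S_\beta(0)\mathbf1,\phi\rangle$$

has no zero on the unit sphere. The sphere is connected because $d\ge2$, so the degree $s$ is even. Then $\alpha$ is a multiple of four, again a contradiction. ∎

### 3.2. Proof of Theorem 3.2

We may assume $N$ is large. Scale $L$ so that $I\preceq LKL^T\preceq\kappa I$, where $\kappa$ is the condition number. Since $L$ is square,

$$K^{-1}\preceq L^TL\preceq\kappa K^{-1}.$$

Constants below do not depend on $\kappa$.

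Put $k=\delta^{-1/2}$, and define $k'$ by $\sinh(k'\delta/2)=\sin(k\delta/2)$, so that $k'\asymp k$. The function $y(x)=\exp(ikx_2-k'x_1)$ is annihilated by the discrete Laplacian, and hence by $L^{[\tau]}$.

Let $A$ be the filter of $s$th differences in the first coordinate. By (3.2), $AKA^T\preceq C\delta^{\alpha-d}I$. Summing a geometric series gives $\|Ay\|^2\ge c(k\delta)^{\alpha-1}\delta^{1-d}$. Therefore

$$\|Ly\|^2\ge y^*K^{-1}y\ge c\delta^{d-\alpha}\|Ay\|^2\ge ck^{\alpha-1}.\tag{3.7}$$

Only the $O(N^{d-1})$ added rows contribute to $Ly$. For each such row $l$, expand $y$ to degree $s-1$ about a point of its support. In terms of the monomials $x^\beta$, the Taylor polynomial has coefficients of size $O(k^{s-1})$. By (3.3), $\|Lx^\beta\|^2\le C\kappa$ for $|\beta|<s$. The Taylor polynomials thus contribute at most $C\kappa k^{\alpha-2}$ to $\|Ly\|^2$.

By (3.2), $\lambda_{\min}(K)\ge c\delta^{\alpha-d}$. Each row has boundedly many nonzeros, so $\|l\|_1^2\le C\kappa\delta^{d-\alpha}$. The Taylor remainder is $O((k\delta)^s)$ on the support of $l$. The remainders therefore contribute at most

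$$CN^{d-1}\kappa\,\delta^{d-\alpha}(k\delta)^\alpha\le C\kappa k^{\alpha-2}.$$

Comparison with (3.7) gives $\kappa\ge ck\ge c\sqrt N$. ∎

## 4. Conclusions

For spectral densities satisfying (2.1), full rank, bounded length, and bounded condition number can be achieved together in every dimension, with no restriction on the locations. Under (2.2), the condition number can be brought arbitrarily close to one. The one-dimensional filters of [13] are also local, and this property does not carry over. For isotropic power laws on grids with $d\ge2$, well-conditioned local filters of nearly full rank exist exactly when $\alpha$ is a multiple of four, and the iterated Laplacian has no well-conditioned local completion.

The results of §2 establish existence only. The constants are large, the filters need not be triangular, and we have not given a fast way to compute them. Such an algorithm and the best exponent in Theorem 2.2 remain to be found. It also remains open whether, for $\alpha=4\tau$, some local full-rank filter that does not contain the iterated Laplacian has bounded condition number.
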